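\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bt}{B_{\textnormal{train}}}
\newcommand{\Bin}{\textnormal{Binomial}}
\newcommand{\dind}{\delta^{\textnormal{ind}}}

\begin{document}
\title{When Is Algorithmic Stability Testable?\\ Data and Computation for Partially Black-Box Algorithms}
\author{Claude}
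\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose we wish to certify that a black-box algorithm trained on $n$ points is unstable with probability at most $\delta$. Kim and Barber, and Luo and Barber, proved that on an infinite data space this takes on the order of $n/\delta$ data points, however much we compute. Luo and Barber asked what happens when part of the algorithm's mechanism is known. We answer this question when the known part supplies a differential privacy guarantee, however weak. If membership inference at false positive rate $\delta$ has true positive rate at most $\omega(\delta)$, then $n\,\omega(\delta)/\delta$ data points suffice up to a logarithmic factor, and this many are necessary once $\omega(\delta)/\delta$ exceeds a constant. Under pure differential privacy the exact order is $n\log(1/\delta)$. We also show that computation can replace data at every $\delta$ if and only if $\omega(0)=0$. In that case $\kappa n$ points suffice to certify any sufficiently stable algorithm, for any fixed $\kappa>1$, with a number of refits that does not depend on $n$. We find the exact exponent of this number under pure and Gaussian privacy. The tests assume nothing about the data distribution or the model being trained. The main tool is a sharp reverse hypercontractive inequality for subsampling.
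\end{abstract}

\section{Introduction}\label{sec:intro}
A randomized learning algorithm for data in $\cZ=\cX\times\cY$ turns a data set and a seed into a fitted model,
\[
\widehat f=\cA(\cD;\xi):\cX\to\mathbb{R},\qquad \cD\in\cup_{n\ge0}\cZ^n,\quad \xi\in[0,1).
\]
The algorithm is \emph{stable} if deleting one training point rarely moves its prediction by much. Stability yields generalization bounds \citep{BE02} and coverage guarantees for the jackknife \citep{BCRT21}. It can be proved for simple methods, and it can be imposed by ensembling \citep{SBW24,BS26}. For a given complicated algorithm, one would like to check it by experiment.

This is expensive. Suppose that we have $N_\ell$ labeled points and may feed a total of $\Bt$ points to the algorithm. We want to certify, at level $\alpha$, that instability at sample size $n$ has probability at most $\delta$. Building on \citet{KB23}, \citet[Theorem 1]{LB24a} show that when $\cY$ is infinite, every test $\hT$ that is valid for all algorithms and distributions satisfies
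\begin{equation}\label{eq:LB}
\bbP\{\hT=1\}\le\alpha\,(1-\delta)^{-\min\{N_\ell,\,\Bt\}/n}.
\end{equation}
So we need about $1/\delta$ independent training sets and about $1/\delta$ fits, and neither resource can make up for a shortage of the other. \citet[Section 4]{LB24a} ask whether partial knowledge of the algorithm changes this. They also ask whether different notions of stability can be handled together.

The statistical part of \eqref{eq:LB} is proved by planting one data value that switches the algorithm from stable to unstable. Some training procedures limit such switches by design, whatever model they are applied to. Posterior sampling with a bounded loss is one example, and noisy gradient descent with clipping is another. These procedures are differentially private, often with a large privacy parameter. Such a guarantee does not imply stability. It does not even make the algorithm behave similarly on two independent data sets: if one point can change a probability by a factor $\Gamma$, then $n$ points can change it by $\Gamma^n$. We show that it nevertheless removes the barrier \eqref{eq:LB}, and we determine what replaces it.

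\subsection{Overview of contributions}
We describe a privacy guarantee by a curve $\omega$: an event of probability $x$ has probability at most $\omega(x)$ after one training point is replaced. The fully black-box setting is $\omega\equiv1$.
\begin{itemize}
\item \emph{The data cost.} Up to a logarithmic factor, the number of independent training sets needed is $\omega(\delta)/\delta$ instead of $1/\delta$. Under pure privacy our bounds match up to constants (Theorems~\ref{thm:data} and~\ref{thm:data-lower}).
\item \emph{The computational cost when data is limited.} With only $\kappa n$ labeled points, for a fixed $\kappa>1$, stability is testable at every $\delta$ exactly when $\omega(0)=0$ (Theorem~\ref{thm:dichotomy}). Under pure and Gaussian privacy the number of fits has a sharp threshold on the logarithmic scale. Below it, no valid test is asymptotically better than random (Theorem~\ref{thm:cost}).
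\item \emph{An inequality for subsampling.} The positive results all follow from a negative-moment bound for U-statistics whose order may be proportional to the sample size (Theorem~\ref{thm:ineq}). The bound is not tied to any particular notion of stability.
\end{itemize}
The table gives the rates as $\delta\to0$ at a fixed small level $\alpha$. The constants $\gamma$ and $u$ are defined in \eqref{eq:gamma}.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Known guarantee & $N_\ell/n$ needed, with $O(1/\delta)$ fits & Fits needed when $N_\ell=\kappa n$\\
\midrule
none (earlier work) & $\Theta(1/\delta)$ & no number suffices\\[2pt]
Gaussian privacy, $\mu$ & $\exp\{(\mu+o(1))\sqrt{2\log(1/\delta)}\}$ & $\exp\{(\frac{\mu^2}{2u^2}+o(1))\log^2(1/\delta)\}$\\[2pt]
pure privacy, $\Gamma\ge2$ & $\Theta\big(\frac{\Gamma}{\log\Gamma}\log(1/\delta)\big)$ & $\delta^{-\gamma+o(1)}$\\
\bottomrule
\end{tabular}
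\end{center}

\paragraph{Organization.} Section~\ref{sec:background} sets up the problem and defines our test. Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} discusses what they leave open. The main proofs are in Section~\ref{sec:proofs}. The Appendix treats other notions of stability and deterministic algorithms, and gives the remaining proofs.

\section{Background and problem setup}\label{sec:background}
The spaces $\cX$ and $\cY$ are standard Borel, and all maps are assumed measurable. Algorithms are symmetric: for each seed, the output does not depend on the order of the data. Seeds are uniform on $[0,1)$. Two data sets are \emph{neighbors} if they have the same size and differ in one entry. We write $\cD^-$ for $\cD$ without its last entry.

\subsection{Algorithmic stability and hypothesis testing formulation}
\begin{Definition}[Algorithmic stability]\label{def:stab}
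Let $\cD\sim P^n$, $X\sim P_X$ and the seeds $\xi,\xi'$ be independent. For $\epsilon\ge0$ put
\begin{align*}
\delta^*_\epsilon&=\bbP\{|\cA(\cD;\xi)(X)-\cA(\cD^-;\xi)(X)|>\epsilon\},\\
\dind_\epsilon&=\bbP\{|\cA(\cD;\xi)(X)-\cA(\cD^-;\xi')(X)|>\epsilon\}.
\end{align*}
The triple $(\cA,P,n)$ is $(\epsilon,\delta)$-stable if $\delta^*_\epsilon\le\delta$.
\end{Definition}
This is the notion of \citet{KB23} and \citet{LB24a}, and it is the one our tests certify. The version with independent seeds is used only to describe power.

A \emph{privacy curve} is a continuous, concave, nondecreasing map $\omega:[0,1]\to[0,1]$ such that $\omega(x)\ge x$ and
\begin{equation}\label{eq:sym}
y\le\omega(x)\iff 1-x\le\omega(1-y).
\end{equation}
\begin{Definition}[Privacy]
An algorithm is $\omega$-private if, for all neighbors $\cD,\cD'$ and all events $E$,
\[
\bbP\{\cA(\cD';\xi)\in E\}\le\omega\big(\bbP\{\cA(\cD;\xi)\in E\}\big).
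\]
\end{Definition}
This is the $f$-differential privacy of \citet{DRS22}, with $f=1-\omega$. Two cases are of special interest.
\begin{itemize}
\item \emph{Pure privacy} \citep{DMNS06} with ratio $\Gamma>1$ has $\omega(x)=\min\{\Gamma x,\,1-(1-x)/\Gamma\}$. Sampling from the Gibbs posterior of any prior and any loss with values in $[0,1]$ satisfies it with $\Gamma=e^2$ \citep{MT07}.
\item \emph{Gaussian privacy} with parameter $\mu>0$ has $\omega(x)=\Phi(\Phi^{-1}(x)+\mu)$. Consider $T$ steps of gradient descent on any network, with per-example gradients clipped to norm one and $N(0,\sigma^2I)$ noise added to their sum. This satisfies it with $\mu=2\sqrt T/\sigma$ \citep{DRS22}.
\end{itemize}

\paragraph{Defining a hypothesis test.} Fix $\epsilon\ge0$ and $\alpha,\delta\in(0,\frac12]$. We observe a labeled sample $\cD_\ell\sim P^{N_\ell}$ and an independent unlabeled sample $\cD_u\sim P_X^{N_u}$. A test $\hT(\cA,\cD_\ell,\cD_u)\in\{0,1\}$ is \emph{$\omega$-valid} if
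\[
\bbP_P\{\hT(\cA,\cD_\ell,\cD_u)=1\}\le\alpha\quad\text{for every $P$ and every $\omega$-private $\cA$ with }\delta^*_\epsilon>\delta .
\]
For $\omega\equiv1$ this is the assumption-free validity of \citet{LB24a}. The unlabeled points serve as test points. All of our positive results assume
\begin{equation}\label{eq:Nu}
N_u\ge 16\log(3/\alpha)/\delta,
\end{equation}
which does not involve $n$. The negative results allow any $N_u$.

\subsection{Black-box tests with computational constraints}
We use Definition 2 of \citet{LB24a}. A black-box test runs for finitely many rounds. In each round it chooses a data set and a seed, using its input data, its own randomness and all earlier results. It then receives the entire fitted function. The sizes of the chosen data sets must sum to at most $\Bt$. Our negative results therefore cover tests that use synthetic data, chosen seeds and adaptive search.

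\paragraph{An example of a black-box test.} All of our positive results use the following test $\hT_t$, which has one parameter $t\in(0,\frac16]$. Repeat the next two steps independently $m=\lceil4\log(3/\alpha)/t\rceil$ times.
\begin{itemize}
\item Draw an ordered subsample $\cD$ of size $n$ from $\cD_\ell$ without replacement. Draw a uniformly random point $x$ of $\cD_u$ and two independent seeds $\xi,\xi'$.
\item Raise an \emph{alarm} if $|\cA(\cD;\xi)(x)-\cA(\cD^-;\xi')(x)|>\epsilon/3$.
\end{itemize}
Return $1$ if there are at most $mt$ alarms. The subsamples in different rounds may overlap heavily. The test needs a budget of at most $2nm$. By Markov's inequality, its power satisfies
\begin{equation}\label{eq:power}
\bbP\{\hT_t=1\}\ge1-\dind_{\epsilon/3}/t .
\end{equation}
It remains to find the values of $t$ for which the test is valid.

\section{Main results on testing the stability of partially black-box algorithms}\label{sec:main}
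We begin with the amount of data needed. Define
\[
G=\omega(\delta)/\delta\in[1,1/\delta].
\]
\begin{Theorem}\label{thm:data}
There is a universal constant $C$ such that, for every privacy curve $\omega$ and every $n\ge\log(1/\delta)$, the test $\hT_{\delta/96}$ is $\omega$-valid whenever
\begin{equation}\label{eq:N}
N_\ell\ge C\,n\,\frac{G}{\log(2G)}\,\log(1/\delta)\log(1/\alpha).
\end{equation}
It uses $O(\log(1/\alpha)/\delta)$ fits and has power at least $1-96\,\dind_{\epsilon/3}/\delta$.
\end{Theorem}

\begin{Theorem}\label{thm:data-lower}
For every $K\ge2$ there is a $c>0$ with the following property. Let $|\cY|\ge2$, $\alpha\le1/16$, $\delta\le c$ and $n\ge\log(1/\delta)$. In each case below there are an $\omega$-private algorithm $\cA$ and a distribution $P$ with $\delta^*_\epsilon=\dind_{\epsilon/3}\le\delta/K$, such that every test that has level $\alpha$ for this one algorithm and power at least $1/2$ at $P$ requires
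\begin{enumerate}
\item[(i)] $N_\ell\ge c\,n\,G\log(1/\alpha)$, if $\omega$ is any privacy curve with $G\ge4K$;
\item[(ii)] $N_\ell\ge c\,n\,\frac{G}{\log(2G)}\log(1/\delta)\log(1/\alpha)$, if $\omega$ is pure privacy with any $\Gamma\ge2$.
\end{enumerate}
The test may know $\cA$ completely and use unlimited computation.
\end{Theorem}

The quantity $G$ is the largest ratio of true to false positive rates that the guarantee permits a membership inference attack to reach at false positive rate $\delta$. \citet{C22} advocate this kind of low-false-positive measurement for evaluating privacy. Here it determines the price of certifying stability.

When $\omega\equiv1$, condition \eqref{eq:N} becomes $N_\ell\gtrsim n\log(1/\alpha)/\delta$, in agreement with \eqref{eq:LB}. Under pure privacy with a fixed $\Gamma$, the factor $1/\delta$ drops to $\log(1/\delta)$. The number of fits in Theorem~\ref{thm:data} is of optimal order for every $\omega$ when $\alpha\le1/4$. Indeed, for a constant algorithm, the proof of the computational part of \eqref{eq:LB} uses only algorithms that ignore the values of their data, and these are always private.

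\paragraph{An unlimited budget?} Now suppose that $N_\ell/n$ is a constant, possibly close to one. We say that $P$ has a \emph{continuous response} if the conditional law of $Y$ given $X$ almost surely has no atoms.\footnote{If $P$ merely has no atoms, as in classification with continuous features, the negative results below hold with $N_\ell+N_u$ in place of $N_\ell$. To see this, give the test the missing labels. The proof of Lemma~\ref{lem:marks} then uses only that $P$ has no atoms.}

\begin{Theorem}\label{thm:dichotomy}
Let $\omega$ be a privacy curve.
\begin{enumerate}
\item[(i)] Suppose $\omega(0)=0$, and let $\kappa>1$. There are $t>0$ and $n_0$, depending only on $(\omega,\alpha,\delta,\kappa)$, such that $\hT_t$ is $\omega$-valid whenever $n\ge n_0$ and $N_\ell\ge\kappa n$.
\item[(ii)] Suppose $\omega(0)>\delta$, and let $P$ have a continuous response. Whatever its budget, an $\omega$-valid black-box test has power at most $\alpha(1-\delta/\omega(0))^{-N_\ell/n}$ at the constant algorithm $\cA\equiv0$.
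\end{enumerate}
\end{Theorem}

\paragraph{Matching bounds on the budget.} For $\kappa>1$ and $\Gamma>1$, define $\gamma>1$ and $u>0$ by
\begin{equation}\label{eq:gamma}
\gamma\,(\Gamma^{1/\gamma}-1)=\kappa\log\Big(1+\frac{\Gamma-1}{\kappa}\Big),\qquad\qquad \frac{e^u-1}{u}=\kappa .
\end{equation}
Both solutions exist and are unique. In the first equation, the left side decreases from $\Gamma-1$ to $\log\Gamma$ as $\gamma$ runs over $(1,\infty)$, and the right side lies strictly between these values. Put
\[
R=\gamma\log(1/\delta)\ \text{ under pure privacy},\qquad R=\frac{\mu^2}{2u^2}\log^2(1/\delta)\ \text{ under Gaussian privacy}.
\]

\begin{Theorem}\label{thm:cost}
Fix $\alpha$, $\zeta\in(0,1)$, and a pure or Gaussian privacy curve $\omega$. Let $n\to\infty$ with $N_\ell/n\to\kappa\in(1,\infty)$, $\delta\to0$ and $\log(1/\delta)=o(n)$.
\begin{enumerate}
\item[(i)] For $t=e^{-(1+\zeta)R}$, the test $\hT_t$ is $\omega$-valid for all large $n$. It has $\Bt=O(ne^{(1+\zeta)R})$, and its power tends to one whenever $\dind_{\epsilon/3}=o(t)$.
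\item[(ii)] Fix $\Gamma_0<\Gamma$ in the pure case, or $\mu_0<\mu$ in the Gaussian case. Every $\omega$-valid black-box test with $\Bt\le ne^{(1-\zeta)R}$ has power at most $\alpha+o(1)$. This holds uniformly over all algorithms that are private with the smaller parameter and all $P$ with a continuous response.
\end{enumerate}
\end{Theorem}

The exponent $\gamma$ connects the two terms of \eqref{eq:LB}.
\begin{itemize}
\item As $\kappa\to\infty$ we have $\gamma\to1$, which is the computational limit of $1/\delta$ fits.
\item As $\Gamma\to\infty$ we have $\gamma\sim(\log\Gamma)/u\to\infty$, and the statistical limit returns.
\item In between, data and computation can be traded. For $\Gamma=e$ we get $\gamma\approx2.40$ at $\kappa=2$ and $\gamma\approx1.16$ at $\kappa=10$. Even $\Gamma=e^8$ gives $\gamma\approx2.53$ at $\kappa=10$.
\end{itemize}
Part (ii) also shows that uniform subsampling attains the best exponent among all black-box strategies.

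\paragraph{Why independent seeds?} The bound \eqref{eq:power} says nothing about an algorithm that is stable only because its two fits share a seed. This restriction cannot be avoided.
\begin{Proposition}\label{prop:seeds}
Let $\cA$ be $\omega$-private, let $P$ have a continuous response, and suppose $\dind_\epsilon>\delta$. Whatever its budget, an $\omega$-valid black-box test has power at most $\alpha(1-\delta/\dind_\epsilon)^{-N_\ell/n}$ at $(\cA,P)$.
\end{Proposition}

\paragraph{The underlying inequality.} For $f:\cZ^n\to\mathbb{R}$ and a sample $Z_1,\dots,Z_N$ with $N\ge n$, let $U(f)$ be the average of $f(Z_{i_1},\dots,Z_{i_n})$ over all tuples of distinct indices. Call $(\Gamma,\rho,p,q)$ \emph{admissible} if $\Gamma>1$, $\rho,p\in(0,1)$, $q>0$ and
\begin{equation}\label{eq:adm}
\frac{1-(1+\rho(\Gamma-1))^{-q}}{\rho\,q}\ \ge\ \frac{\Gamma^p-1}{p}.
\end{equation}
\begin{Theorem}[Reverse hypercontractivity for subsampling]\label{thm:ineq}
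Let $(\Gamma,\rho,p,q)$ be admissible, and let $f:\cZ^n\to(0,1]$ satisfy $f(\cD')\le\Gamma f(\cD)$ for all neighbors. Let $Z_1,\dots,Z_N$ be i.i.d.\ from any distribution $P$, and put $\eta=\bbP\{\Bin(N,\rho)<n\}$. Then
\[
\Big(\bbE\big[(U(f)+\eta)^{-q}\big]\Big)^{-1/q}\ \ge\ \Big(\int f^p\,dP^n\Big)^{1/p}.
\]
In particular, for every $\beta\in(0,1)$, with probability at least $1-\beta$,
\begin{equation}\label{eq:tail}
U(f)\ \ge\ \beta^{1/q}\Big(\int f\,dP^n\Big)^{1/p}-\eta .
\end{equation}
\end{Theorem}
The term $\eta$ is exponentially small in $n$ once $\rho$ exceeds $n/N$ by a constant factor. Letting $q\to0$ and $\rho\to1/\kappa$ in \eqref{eq:adm} gives the critical value $p=1/\gamma$. Theorem~\ref{thm:cost}(ii) shows that this exponent cannot be improved.

\paragraph{Comparison with existing work.} The binomial tests of \citet{KB23} and \citet{LB24a} use $N_\ell/n$ disjoint training sets. The classical tail bounds for U-statistics \citep{H63} have the same effective sample size. \citet{LB24b} ask whether assuming stability of predictions makes an algorithm's risk testable. They find that it does not, outside a regime in which the fitted model is essentially nonrandom. In contrast, a multiplicative bound on probabilities helps at any strength. \citet{EW26} certify quantities attached to a particular sample, whereas $\delta^*_\epsilon$ averages over fresh training sets. General reductions from privacy to replicability do compare independent training sets, but they cost a quadratic increase in the sample size \citep{B23}.

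Reverse hypercontractivity is due to \citet{B82}. As $\Gamma\to1$, condition \eqref{eq:adm} reduces to his condition $\rho(1+q)\le1-p$ at correlation $\sqrt\rho$. \citet{MOS13} extended his inequality to all product spaces, but their operator draws fresh points from $P$, which a test cannot do. For subsampling alone, some restriction on $f$ is necessary, as the planted value behind \eqref{eq:LB} shows. The idea that limiting the effect of a few coordinates restores hypercontractivity comes from \citet{KLLM24} and \citet{KLM23}, who prove forward inequalities. For fixed $\Gamma$, the order $n\log(1/\delta)$ in Theorem~\ref{thm:data} can be anticipated from the level-$d$ inequality of the latter paper through a variance calculation. Theorem~\ref{thm:ineq} gives the optimal dependence on $\Gamma$. It also applies at constant $N/n$, where $U(f)$ can typically lie far below its mean.

Our negative results build on the planting arguments of \citet{KB23} and \citet{LB24a}. We hide the planted points by resampling from a long secret sample, a device used for instance by \citet{B20}.

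\section{Discussion}\label{sec:discussion}
Rerunning an algorithm on overlapping subsamples is a common informal check of stability. Our results say when it is a rigorous one, and how many reruns it takes. The condition concerns only the outer training procedure, so the model and the loss can remain black boxes. Appendix~\ref{app:ext} shows that the same analysis covers stability of the loss and arbitrary failure events. It also covers deterministic algorithms with a known bound on second differences.

Several gaps remain. For a general curve, Theorems~\ref{thm:data} and~\ref{thm:data-lower} differ by a factor of at most order $\log(1/\delta)$. We have not optimized the constants $3$ and $96$ that separate the null from the alternatives at which we guarantee power. Under pure privacy at fixed $\kappa$, Theorem~\ref{thm:cost} does not determine the optimal power at large budgets when the instability probability lies between $\delta^\gamma$ and $\delta$. Finally, the privacy guarantee must come from the design of the algorithm, since the test does not verify it.

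\section{Proofs of the main results}\label{sec:proofs}
We first prove Theorem~\ref{thm:ineq}, then deduce the validity results, and then bound the power. We write $L=\log(1/\delta)$. We will use that a privacy curve satisfies $\omega(cx)\ge c\,\omega(x)$ for $c\in[0,1]$, by concavity.

\subsection{Reverse hypercontractivity: proof of Theorem~\ref{thm:ineq}}
The idea is to reveal the sample one point at a time, keep each point with probability $\rho$, and track the $L^p$ norm of $f$ over the coordinates that are still unfilled. A single step requires the following lemma.

\begin{Lemma}\label{lem:scalar}
Let $(\Gamma,\rho,p,q)$ be admissible. If a random variable $g\in(0,\Gamma]$ has $\bbE g^p=1$, then $\bbE[(1-\rho+\rho g)^{-q}]\le1$.
\end{Lemma}
\begin{proof}
For $x>0$ define
\[
F(x)=\frac{1-(1-\rho+\rho x)^{-q}}{\rho q}-\frac{x^p-1}{p},\qquad\text{so that}\qquad F'(x)=(1-\rho+\rho x)^{-q-1}-x^{p-1}.
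\]
We have $F(1)=0$ and $F(\Gamma)\ge0$. Put $a=(1-p)/(1+q)\in(0,1)$. Then $F'(x)$ has the sign of $x^a-(1-\rho+\rho x)$. This function is strictly concave, and it vanishes at $1$ with slope $a-\rho$.

If $a\le\rho$, then $F'<0$ on $(1,\infty)$, which contradicts $F(\Gamma)\ge0$. So $a>\rho$. Hence $F$ decreases on $(0,1]$, and on $[1,\infty)$ it first increases and then decreases. It follows that $F\ge0$ on $(0,\Gamma]$. The claim is the inequality $\bbE F(g)\ge0$.
\end{proof}

For a list $s\in\cZ^k$ with $0\le k\le n$, put
\[
V(s)=\Big(\int f(s,z)^p\,dP^{n-k}(z)\Big)^{1/p}\in(0,1].
\]
If $k<n$, let $g_s(z)=V(s,z)/V(s)$ for $z\in\cZ$. Then $\int g_s^p\,dP=1$. The assumption on $f$ gives $g_s(z)\le\Gamma g_s(z')$ for all $z,z'$. Taking the $L^p(P)$ norm in $z'$ shows that $g_s\le\Gamma$. If $k=n$, let $g_s\equiv1$. In both cases Lemma~\ref{lem:scalar} applies to $g_s(Z)$ with $Z\sim P$.

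Let $b_1,\dots,b_N$ be i.i.d.\ Bernoulli$(\rho)$ and independent of the sample. Let $s_i$ be the list of those $Z_j$ with $j\le i$ and $b_j=1$, cut off after its first $n$ entries. Define $W_i=\bbE_b[V(s_i)]$, where $\bbE_b$ averages over the $b_j$ only. Then $W_i$ is a function of $Z_1,\dots,Z_i$, and
\[
\frac{W_{i+1}}{W_i}=\bbE_b\Big[\frac{V(s_i)}{W_i}\,\big(1-\rho+\rho\,g_{s_i}(Z_{i+1})\big)\Big].
\]
The weights $V(s_i)/W_i$ average to one and do not depend on $Z_{i+1}$. By convexity of $x\mapsto x^{-q}$ and Lemma~\ref{lem:scalar},
\[
\bbE\big[(W_{i+1}/W_i)^{-q}\mid Z_1,\dots,Z_i\big]\le1 .
\]
Therefore $\bbE W_N^{-q}\le W_0^{-q}=(\int f^p\,dP^n)^{-q/p}$.

Since $V\le1$, we have $W_N\le\bbE_b[f(s_N);\ \sum_jb_j\ge n]+\eta$. Let $\overline W$ be the average of $W_N$ over all orderings of the sample. For fixed $b$ with $\sum_jb_j\ge n$, the average of $f(s_N)$ over orderings is $U(f)$. Hence $\overline W\le U(f)+\eta$. By convexity and exchangeability,
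\[
\bbE[(U(f)+\eta)^{-q}]\le\bbE\,\overline W^{\,-q}\le\bbE\,W_N^{-q}.
\]
This proves the first claim. Markov's inequality and $f^p\ge f$ give \eqref{eq:tail}. \qed

\subsection{From stability to a U-statistic}
Privacy constrains the law of each fit, but not the joint law of two fits that share a seed. We therefore work with a surrogate for the probability of instability.

\begin{Lemma}\label{lem:reduce}
Assume \eqref{eq:Nu}. Suppose that $\bbP\{U(H)<6t\}\le\alpha/3$, with $U$ computed on $\cD_\ell$, for every $P$ and every $H:\cZ^n\to[0,1]$ such that
\begin{equation}\label{eq:H}
H(\cD')\le\omega(H(\cD))\ \text{ for all neighbors},\qquad \int H\,dP^n\ge\delta/4 .
\end{equation}
Then $\hT_t$ is $\omega$-valid.
\end{Lemma}
\begin{proof}
Let $\cA$ be $\omega$-private with $\delta^*_\epsilon>\delta$. For fixed $\cD\in\cZ^n$ and $x\in\cX$, write $F_1=\cA(\cD;\xi)(x)$ and $F_0=\cA(\cD^-;\xi)(x)$. Define
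\[
h(\cD,x)=\inf_{|a-b|\le\epsilon/3}\ \max\big\{\bbP\{|F_1-a|>\epsilon/3\},\ \bbP\{|F_0-b|>\epsilon/3\}\big\}.
\]
This function has three properties.

First, each probability in the definition concerns a single fit. Since $\omega$ is continuous and nondecreasing with $\omega(y)\ge y$, privacy gives $h(\cD',x)\le\omega(h(\cD,x))$ for neighbors.

Second, the triangle inequality gives $\bbP\{|F_1-F_0|>\epsilon\}\le2h(\cD,x)$. So $h$ has mean greater than $\delta/2$ under $P^n\times P_X$.

Third, for all real $a$ and $b$,
\[
h(\cD,x)\le\one\{|a-b|>\epsilon/3\}+\bbP\{|F_1-a|>\epsilon/3\}+\bbP\{|F_0-b|>\epsilon/3\}.
\]
Draw $a$ from the law of $F_0$ and, independently, $b$ from the law of $F_1$. Each term on the right then has expectation equal to the probability of an alarm at $(\cD,x)$. So that probability is at least $h(\cD,x)/3$.

Let $H(\cD)$ be the average of $h(\cD,x)$ over $x\in\cD_u$. It satisfies the first condition in \eqref{eq:H} by concavity of $\omega$. By the multiplicative Chernoff bound, it fails the second with probability at most $e^{-N_u\delta/16}\le\alpha/3$. Since $H$ is independent of $\cD_\ell$, we have $U(H)\ge6t$ with probability at least $1-2\alpha/3$. Given such data, the alarms are independent and each has probability at least $2t$. The test then returns $1$ with probability at most $e^{-mt/4}\le\alpha/3$.
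\end{proof}

\subsection{Validity with few fits: proof of Theorem~\ref{thm:data}}
Let $H$ satisfy \eqref{eq:H}, and put $f=\max\{H,\delta/16\}$. Since $\omega(x)/x$ is nonincreasing, neighbors satisfy
\[
f(\cD')\le\omega(f(\cD))\le\frac{\omega(\delta/16)}{\delta/16}f(\cD)\le16G\,f(\cD).
\]
Choose
\[
\Gamma=16G,\qquad q=4\log(3/\alpha),\qquad \frac1p=1+\frac1{4\log(4/\delta)},\qquad \rho=\frac{(1-p)\log\Gamma}{(q+1)(\Gamma-1)} .
\]
For $x\in[1,\Gamma]$, concavity of the logarithm gives
\[
(q+1)\log(1+\rho(x-1))\le(q+1)\rho(x-1)\le(1-p)\log x .
\]
So the function $F$ in the proof of Lemma~\ref{lem:scalar} is nondecreasing on $[1,\Gamma]$, and $(\Gamma,\rho,p,q)$ is admissible.

If $C$ is large enough, then \eqref{eq:N} and $n\ge L$ imply $N_\ell\rho\ge2n+8\log(40/\delta)$. The Chernoff bound then gives $\eta\le\delta/40$. By \eqref{eq:tail}, with probability at least $1-\alpha/3$,
\[
U(H)\ge U(f)-\frac\delta{16}\ge\Big(\frac\alpha3\Big)^{1/q}\Big(\frac\delta4\Big)^{1/p}-\frac\delta{40}-\frac\delta{16}=\Big(\frac{e^{-1/2}}4-\frac1{40}-\frac1{16}\Big)\delta\ge\frac\delta{16}.
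\]
Lemma~\ref{lem:reduce} applies with $t=\delta/96$. The claim about power is \eqref{eq:power}. \qed

\subsection{Validity with limited data: proofs of Theorems~\ref{thm:dichotomy}(i) and~\ref{thm:cost}(i)}
Let $H$ satisfy \eqref{eq:H}. In each case we choose a fixed admissible tuple with $\rho>1/\kappa$. Then $\eta\le e^{-cn}$ for some $c>0$ and all large $n$. An admissible $q$ exists whenever
\begin{equation}\label{eq:strict}
\rho^{-1}\log(1+\rho(\Gamma-1))>(\Gamma^p-1)/p,
\end{equation}
because the left side of \eqref{eq:strict} is the limit of the left side of \eqref{eq:adm} as $q\to0$.

\paragraph{Pure privacy.} Choose $p$ with $\gamma<1/p<(1+\zeta)\gamma$. By \eqref{eq:gamma}, inequality \eqref{eq:strict} holds at $\rho=1/\kappa$, and hence for a slightly larger $\rho$. The function $H$ changes by a factor of at most $\Gamma$ between neighbors. It is not identically zero, so it is positive everywhere. By \eqref{eq:tail}, with probability at least $1-\alpha/3$,
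\[
U(H)\ge(\alpha/3)^{1/q}(\delta/4)^{1/p}-e^{-cn}.
\]
Since $L\to\infty$ and $L=o(n)$, this eventually exceeds $6\delta^{(1+\zeta)\gamma}$. Now apply Lemma~\ref{lem:reduce}.

\paragraph{A general curve.} Write $\omega^{(j)}$ for the $j$th iterate of $\omega$, and define
\[
d(\cD)=\min\{j\ge0:\ \omega^{(j)}(H(\cD))\ge\delta/8\}.
\]
By \eqref{eq:H}, we have $P^n\{d=0\}\ge\delta/8$, and $d(\cD)\le d(\cD')+1$ for neighbors. In particular $d$ is finite. Take any admissible tuple, and put
\[
\sigma=\tfrac12(\alpha/3)^{1/q}(\delta/8)^{1/p},\qquad j_*=\lfloor\log(2/\sigma)/\log\Gamma\rfloor .
\]
Apply \eqref{eq:tail} to $f=\Gamma^{-d}$. If $\eta\le\sigma$, then $U(f)\ge\sigma$ with probability at least $1-\alpha/3$. On that event, at least a fraction $\sigma/2$ of the subsamples have $f\ge\sigma/2$, that is, $d\le j_*$. Consequently
\begin{equation}\label{eq:geom}
U(H)\ge\frac\sigma2\,\min\{x\in[0,1]:\ \omega^{(j_*)}(x)\ge\delta/8\}.
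\end{equation}

For Theorem~\ref{thm:dichotomy}(i), take $\Gamma=2$ and any $\rho\in(1/\kappa,1)$. Since $\rho^{-1}\log(1+\rho)>\log2$, inequality \eqref{eq:strict} holds for small $p$. If $\omega(0)=0$, the right side of \eqref{eq:geom} is a positive number that does not depend on $n$. Take $t$ to be one sixth of it, and apply Lemma~\ref{lem:reduce}.

\paragraph{Gaussian privacy.} Choose $u'\in(0,u)$ with $(u/u')^2<1+\zeta$. Then choose $\rho\in(1/\kappa,1)$ with $(e^{u'}-1)/u'<1/\rho$. For $p=u'/\log\Gamma$, the right side of \eqref{eq:strict} equals $\frac{e^{u'}-1}{u'}\log\Gamma$, and the left side is at least $\rho^{-1}\log(\rho\Gamma)$. So \eqref{eq:strict} holds for a large fixed $\Gamma$. Now $\log(1/\sigma)=O(L)$, so $\eta\le\sigma$ eventually, and $j_*=(1+o(1))L/u'$. The right side of \eqref{eq:geom} is
\[
\frac\sigma2\,\Phi\big(\Phi^{-1}(\delta/8)-\mu j_*\big)=\exp\Big\{-(1+o(1))\frac{\mu^2L^2}{2u'^2}\Big\}.
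\]
This eventually exceeds $6e^{-(1+\zeta)R}$, so Lemma~\ref{lem:reduce} applies. \qed

\subsection{Bounding power: proofs of Theorems~\ref{thm:dichotomy}(ii) and~\ref{thm:cost}(ii)}
A private algorithm may be unable to react strongly to a single planted point. We therefore mark several points, in a way that the test cannot see, and let the probability of instability grow with the number of marks.

Let $S=(S_1,\dots,S_M)\sim P^M$, and let $v$ be an independent uniform point of $[0,1)$. For $\nu\in(0,1)$ define
\[
P_S=(1-\nu)P+\nu\,\textnormal{Unif}(S).
\]
Let $\#_S(\cD)$ be the number of distinct values in $S$ that occur in $\cD$. It changes by at most one between neighbors. We write $\oplus$ and $\ominus$ for addition and subtraction modulo one.

\begin{Lemma}\label{lem:marks}
Fix an algorithm $\cA$, a distribution $P$ with a continuous response, $\nu\in(0,1)$, an integer $0\le J\le N_\ell$, and a nondecreasing $\psi:\{0,1,\dots\}\to[0,1]$. Suppose that for each $M$ we have $\omega$-private algorithms $\cA_{S,v}$ such that
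\begin{enumerate}
\item[(a)] $\cA_{S,v}(\cD;\xi)=\cA(\cD;\xi)$ unless $|\cD|=n$ and $\xi\ominus v<\psi(\#_S(\cD))$;
\item[(b)] the probability over $(S,v)$ that $(\cA_{S,v},P_S,n)$ is $(\epsilon,\delta)$-stable tends to zero as $M\to\infty$.
\end{enumerate}
Let $Q$ be the number of elements of a uniformly random $J$-subset of $\{1,\dots,N_\ell\}$ that are at most $n$. Then every $\omega$-valid black-box test satisfies
\[
\bbP_P\{\hT(\cA,\cD_\ell,\cD_u)=1\}\le\frac{\alpha}{\bbP\{\Bin(N_\ell,\nu)\le J\}}+\frac{\Bt}{n}\,\bbE\,\psi(Q).
\]
\end{Lemma}
The proof is in Appendix~\ref{app:marks}.

\paragraph{Proof of Theorem~\ref{thm:dichotomy}(ii).} Take $\psi(j)=\omega(0)\one\{j\ge1\}$ and $J=0$. Let $\cA_{S,v}$ return the constant $\epsilon+1$ in the exceptional case of (a), and $0$ otherwise. This algorithm is $\omega$-private, using \eqref{eq:sym} for the event that the output is $0$. Under $P_S$ it has $\delta^*_\epsilon\ge\omega(0)(1-(1-\nu)^n)$. Whenever this exceeds $\delta$, Lemma~\ref{lem:marks} bounds the power by $\alpha(1-\nu)^{-N_\ell}$. Take the infimum over such $\nu$. \qed

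\paragraph{Proof of Theorem~\ref{thm:cost}(ii).} In the Gaussian case, we may increase $\mu_0<\mu$ so that $(\mu_0/\mu)^2(1-\zeta/2)^2>1-\zeta$.

\emph{Step 1: the construction.} Put $r=\Gamma^{1/\gamma}$ in the pure case and $r=e^u$ in the Gaussian case. Define
\[
I=r\log r-r+1,\quad \lambda=\frac{(1-\zeta/2)L}{I},\quad \nu=\frac\lambda n,\quad k=\lceil r\lambda\rceil,\quad J=\lceil N_\ell\nu+\lambda^{2/3}\rceil .
\]
Then $\lambda\to\infty$, $\nu\to0$ and $J=(\kappa+o(1))\lambda$. Let $\psi(j)=\min\{1,\Gamma^{j-k}\}$ in the pure case, and $\psi(j)=\Phi(\mu_0(j-k))$ in the Gaussian case.

Let $c\in(0,\frac12]$ be a constant to be chosen in Step 2. Let $b=b(S)$ be the least positive integer such that $\bbP\{|\cA(\cD^-;\xi)(X)-b|\le\epsilon\}\le\delta$ when $\cD$ and $X$ are drawn from $P_S$. For $|\cD|=n$, write $\psi_\cD=\psi(\#_S(\cD))$ and $w=\xi\ominus v$, and set
\[
\cA_{S,v}(\cD;\xi)=\begin{cases}
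\text{the constant function }b,& w<c\psi_\cD,\\
\cA\big(\cD;\ v\oplus\frac{w-c\psi_\cD}{1-c}\big),& c\psi_\cD\le w<\psi_\cD,\\
\cA(\cD;\xi),& w\ge\psi_\cD .
\end{cases}
\]
At all other sizes let $\cA_{S,v}=\cA$. Condition (a) holds.

\emph{Step 2: privacy.} The middle case stretches $[c\psi_\cD,\psi_\cD)$ onto $[0,\psi_\cD)$. Let $\cL_\cD$ be the law of $\cA(\cD;\xi)$. Then the law of $\cA_{S,v}(\cD;\xi)$ is the sum of an atom of mass $c\psi_\cD$ at $b$ and a measure $\Lambda_\cD$ with
\[
(1-c)\cL_\cD\le\Lambda_\cD\le\cL_\cD .
\]
In the pure case, choose $c$ with $\Gamma_0/(1-c)\le\Gamma$. Both parts then change by a factor of at most $\Gamma$ between neighbors. Applying this to each event and to its complement shows that $\cA_{S,v}$ is $\omega$-private.

In the Gaussian case, let $\omega_0$ be the curve with parameter $\mu_0$. Let $x$ and $y$ be the probabilities of an event under $\cA_{S,v}$ at neighbors $\cD$ and $\cD'$, respectively. We have $c\psi_{\cD'}\le c\,\omega_0(\psi_\cD)\le\omega_0(c\psi_\cD)$. Similarly, $(1-c)\Lambda_{\cD'}(E)\le\omega_0(\Lambda_\cD(E))$ for every event $E$. Hence
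\[
y\le\min\{c,\omega_0(x)\}+\frac{\omega_0(x)}{1-c}\le\min\{3\omega_0(x),\ \omega_0(x)+3c\}.
\]
The ratio $\omega(x)/\omega_0(x)$ tends to infinity as $x\to0$, so $3\omega_0\le\omega$ on some interval $[0,x_0]$ with $0<x_0<\frac12$. Choose $c$ so that $\omega_0+3c\le\omega$ on $[x_0,\frac12]$. Then $y\le\omega(x)$ whenever $x\le\frac12$. The case $y\le x$ is immediate. If $y>x>\frac12$, apply the first case to the complementary event with $\cD$ and $\cD'$ exchanged, and use \eqref{eq:sym}.

\emph{Step 3: instability.} By Stirling's formula and $\lambda=o(n)$,
\[
\bbP\{\Bin(n,\nu)\ge k\}\ge\frac{((n-k)\nu)^k}{k!}(1-\nu)^n=e^{-(I+o(1))\lambda}=\delta^{1-\zeta/2+o(1)} .
\]
The entries of $S$ are almost surely distinct. A training set from $P_S$ selects the same entry of $S$ twice with probability at most $n^2/M$. Since $\psi(k)\ge\frac12$, the choice of $b$ shows that $(\cA_{S,v},P_S,n)$ has
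\[
\delta^*_\epsilon\ge\frac c2\Big(\delta^{1-\zeta/2+o(1)}-\frac{n^2}M\Big)-\delta .
\]
For each large $n$, this exceeds $\delta$ once $M$ is large. So (b) holds.

\emph{Step 4: the bound on power.} By Chebyshev's inequality, $\bbP\{\Bin(N_\ell,\nu)\le J\}\to1$. It remains to show that $\bbE\,\psi(Q)=o(e^{-(1-\zeta)R})$.

In the pure case, we use that the moment generating function of a sum drawn without replacement is at most that of the sum drawn with replacement \citep[Theorem 4]{H63}. This gives
\[
\bbE\,\psi(Q)\le\Gamma^{-k}\Big(1+\frac{n(\Gamma-1)}{N_\ell}\Big)^{J}=\exp\Big\{-\lambda\Big[r\log\Gamma-\kappa\log\Big(1+\frac{\Gamma-1}\kappa\Big)+o(1)\Big]\Big\}.
\]
By \eqref{eq:gamma}, the bracket equals $\gamma r\log r-\gamma(r-1)+o(1)=\gamma I+o(1)$. The bound is therefore $e^{-(1-\zeta/2+o(1))R}$.

In the Gaussian case, \eqref{eq:gamma} gives $I=u(r-\kappa)$, so $k-J=(1-\zeta/2+o(1))L/u$. Since $Q\le J$,
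\[
\bbE\,\psi(Q)\le e^{-\mu_0^2(k-J)^2/2}=\exp\big\{-\big((\mu_0/\mu)^2(1-\zeta/2)^2+o(1)\big)R\big\}.
\]
Both bounds are $o(e^{-(1-\zeta)R})$. None of the estimates depends on $\cA$, $P$ or the test, so Lemma~\ref{lem:marks} completes the proof. \qed

\appendix
\section{Extension to other notions of stability and to deterministic algorithms}\label{app:ext}
Definition~\ref{def:stab} enters the validity proofs only through the function $h$ in Lemma~\ref{lem:reduce}. This gives the following general form.

\begin{Proposition}\label{prop:general}
Replace $\cD_u$ by $N_u$ i.i.d.\ evaluation points $w$, independent of $\cD_\ell$. Let $h(\cD,w)\in[0,1]$ satisfy $h(\cD',w)\le\omega(h(\cD,w))$ for all neighbors and all $w$. Replace each round of $\hT_t$ by any experiment that raises an alarm with probability at least $h(\cD,w)/3$. Take $t$ and $N_\ell$ as in Theorem~\ref{thm:data}, \ref{thm:dichotomy}(i) or~\ref{thm:cost}(i). Then the test returns $1$ with probability at most $\alpha$ whenever the population mean of $h$ exceeds $\delta/2$. Its power is at least $1-\bbP\{\textnormal{alarm}\}/t$.
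\end{Proposition}
\begin{proof}
The last paragraph of the proof of Lemma~\ref{lem:reduce} uses only these properties of $h$. The lower bounds on $U(H)$ use only \eqref{eq:H}. The power bound is Markov's inequality.
\end{proof}

\paragraph{Stability of the loss.} Take $w=(x,y)$. In both the alarm and the definition of $h$, replace the prediction $\widehat f(x)$ by the loss $\ell(\widehat f(x),y)$. The test then certifies that deleting a point changes the loss by more than $\epsilon$ with probability at most $\delta$. For a loss in $[0,1]$, this bounds the hypothesis stability of \citet{BE02} by $\epsilon+\delta$.

\paragraph{Arbitrary failures.} Let $E$ be any set of fitted models that the analyst can recognize. Take $h(\cD)=\bbP\{\cA(\cD;\xi)\in E\}$, and raise an alarm when a fit lands in $E$. The test certifies that a private algorithm trained on a fresh data set lands in $E$ with probability at most $\delta/2$. No evaluation points are needed.

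\paragraph{Deterministic algorithms.} Use subsamples $\cD$ of size $n-1$ and evaluation points $w=(z,x)\sim P\times P_X$. Let $\Delta(\cD,w)=|\cA(\cD,z)(x)-\cA(\cD)(x)|$. Suppose we know that replacing one point of $\cD$ changes $\Delta$ by at most $\tau$. Then
\[
h(\cD,w)=\tfrac12\min\{1,\,2^{(\Delta(\cD,w)-\epsilon)/\tau}\}
\]
satisfies the hypothesis of Proposition~\ref{prop:general} for the pure curve with $\Gamma=2$, and its mean is at least $\delta^*_\epsilon/2$. Raise an alarm with probability $h$. For $n>\log(1/\delta)+1$, this gives a valid test of $(\epsilon,\delta)$-stability from $O((n\log(1/\delta)+1/\delta)\log(1/\alpha))$ data points. For every $s\in[0,\epsilon/\tau]$, its power is at least $1-96(\delta^*_{\epsilon-s\tau}+2^{-s})/\delta$. So it loses only $O(\tau\log(1/\delta))$ in $\epsilon$.

For example, average any black-box learner with predictions in $[0,1]$ over all bags that keep each point independently with probability $\pi$. A bag contributes to the second difference only if it contains both $z$ and the replaced point, so $\tau\le2\pi^2$. At $\pi=n^{-1/2}$, the test resolves $\epsilon$ to within $O(\log(1/\delta)/n)$. The a priori guarantee of \citet{SBW24} gives $\epsilon$ of order $n^{-3/4}\delta^{-1/2}$.

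\section{Proof of Lemma~\ref{lem:marks}}\label{app:marks}
For $i\le N_\ell+N_u$, independently draw a mark $b_i\sim\textnormal{Bernoulli}(\nu)$, a uniform index $\iota_i\in\{1,\dots,M\}$ and a point $Z_i'\sim P$. Set $Z_i=S_{\iota_i}$ if $b_i=1$, and $Z_i=Z_i'$ otherwise. Let $\cD_\ell$ consist of the first $N_\ell$ points, and let $\cD_u$ consist of the features of the rest. Given $(S,v)$, these are samples from $P_S$. By validity and (b),
\begin{equation}\label{eq:null}
\bbP\{\hT(\cA_{S,v},\cD_\ell,\cD_u)=1\}\le\alpha+o(1)\qquad(M\to\infty).
\end{equation}

Let $\cE$ be the event that the indices $\iota_i$ are distinct and at most $J$ labeled points are marked. Then $\bbP(\cE)\to\bbP\{\Bin(N_\ell,\nu)\le J\}$. We condition on $\cE$ from now on. Given any values of the marks, the indices and $v$, the points $Z_i$ are i.i.d.\ from $P$. Consider the \emph{reference run}, which consists of the observed data and the execution of the test on the original algorithm $\cA$. It has the same law as under $P$, and it is independent of the marks, the indices and $v$.

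Almost surely, the only entries of $S$ that occur in the calls of the reference run are the marked labeled points. To see this, recall that the calls contain finitely many points. An entry of $S$ that was not used in the data is independent of the run and has a law without atoms. An entry that was used as an unlabeled point has a response whose conditional law, given the run, has no atoms.

The labeled points are almost surely distinct, so a call $(\cD,\xi)$ with $|\cD|=n$ contains at most $n$ of them. Given the run and the number of marked labeled points, their positions form a uniformly random subset of size at most $J$. Hence $\#_S(\cD)$ is stochastically dominated by $Q$, conditionally on the run. The shift $v$ is uniform and independent of everything else. So the call satisfies $\xi\ominus v<\psi(\#_S(\cD))$ with conditional probability at most $\bbE\,\psi(Q)$.

There are at most $\Bt/n$ calls of size $n$. If none of them satisfies this inequality, then (a) and induction on the rounds show that the run on $\cA_{S,v}$ coincides with the reference run. Therefore
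\[
\bbP\{\hT(\cA_{S,v},\cD_\ell,\cD_u)=1\mid\cE\}\ge\bbP_P\{\hT(\cA,\cD_\ell,\cD_u)=1\}-\frac{\Bt}n\,\bbE\,\psi(Q).
\]
Combine this with \eqref{eq:null} and let $M\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:data-lower}}
Call two of the response values $0$ and $1$. Under $P_\nu$, let $X$ be a fixed point and let $Y\sim\textnormal{Bernoulli}(\nu)$. Unlabeled data then carries no information about $\nu$.

Given $\phi:\{0,\dots,n\}\to[0,1]$, let $\cA(\cD;\xi)$ be the constant $\epsilon+1$ if $|\cD|=n$ and $\xi<\phi(j)$, where $j$ is the number of responses in $\cD$ equal to $1$. Let it be $0$ otherwise. By \eqref{eq:sym}, this algorithm is $\omega$-private if $\phi(j)\le\phi(j+1)\le\omega(\phi(j))$ for all $j$. Under $P_\nu$,
\[
\delta^*_\epsilon=\dind_{\epsilon/3}=\theta(\nu):=\bbE\,\phi(\Bin(n,\nu)).
\]
Suppose that $\theta(\nu_0)\le\delta/K$ and $\theta(\nu_1)>\delta$, and take $P=P_{\nu_0}$. A test as in the theorem returns $1$ with probability at least $\frac12$ under $\nu_0$ and at most $\alpha$ under $\nu_1$. Write $\mathrm{kl}$ for the binary relative entropy. The data processing inequality gives
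\begin{equation}\label{eq:kl}
N_\ell\,\mathrm{kl}(\nu_0\|\nu_1)\ge\tfrac12\log(1/\alpha)-\log2\ge\tfrac14\log(1/\alpha).
\end{equation}

\paragraph{Part (i).} Take $\phi(0)=\delta/K$, and $\phi(j)=\omega(\delta)/K$ for $j\ge1$. Privacy holds because $\omega(\delta)/K\le\omega(\delta/K)$. Let $\nu_0=0$, and define $\nu_1$ by $1-(1-\nu_1)^n=2K/G\le\frac12$. Then $\theta(\nu_0)=\delta/K$ and $\theta(\nu_1)\ge2\delta$. Also $\mathrm{kl}(0\|\nu_1)=-\log(1-\nu_1)\le4K/(nG)$. Now use \eqref{eq:kl}.

\paragraph{Part (ii).} Put $k_0=L/\log\Gamma$ and $a=3\log(4K)$. Since $\Gamma\ge2$, we have $\omega(x)\ge\min\{\Gamma x,\frac12\}$, and so $G\ge\min\{\Gamma,1/(2\delta)\}$. If $k_0\le8a$, then $L/\log(2G)\le8a$, and $G\ge4K$ for small $\delta$. The claim then follows from part (i).

Suppose that $k_0>8a$. Then $\Gamma\delta\le\frac12$ for small $\delta$, so $G=\Gamma$. Define
\[
\nu_1=\frac{k_0}{4n\Gamma},\qquad \nu_0=\nu_1-\frac{a}{n\Gamma}>0,\qquad \Psi(\nu)=(1+\nu(\Gamma-1))^n .
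\]
Since $n\ge L$, we have $\nu_1\Gamma\le1/(4\log2)<\frac12$. Choose the real number $k$ with $\Gamma^{-k}\Psi(\nu_1)=8\delta$. Then $k\ge k_0-3\ge k_0/2$. Take $\phi(j)=\frac12\min\{1,\Gamma^{j-k}\}$, which satisfies the privacy condition.

Reweighting the $\Bin(n,\nu_1)$ law by $\Gamma^j/\Psi(\nu_1)$ gives a binomial law with mean at most $n\nu_1\Gamma=k_0/4\le k/2$. By Markov's inequality, this law gives $\{j\le k\}$ mass at least $\frac12$. Hence $\theta(\nu_1)\ge\frac14\Gamma^{-k}\Psi(\nu_1)=2\delta$. On the other hand,
\[
\theta(\nu_0)\le\tfrac12\Gamma^{-k}\Psi(\nu_0)=4\delta\,\frac{\Psi(\nu_0)}{\Psi(\nu_1)}\le4\delta\exp\Big\{-\frac{n(\nu_1-\nu_0)(\Gamma-1)}{1+\nu_1(\Gamma-1)}\Big\}\le4\delta e^{-a/3}=\frac\delta K .
\]
Finally,
\[
\mathrm{kl}(\nu_0\|\nu_1)\le\frac{(\nu_1-\nu_0)^2}{\nu_1(1-\nu_1)}\le\frac{8a^2}{n\Gamma k_0}.
\]
By \eqref{eq:kl}, $N_\ell\ge n\Gamma k_0\log(1/\alpha)/(32a^2)$, which implies the claim. \qed

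\section{Proof of Proposition~\ref{prop:seeds}}
For $w\in[0,1)$, let $E_w$ be the event $|\cA(\cD;\xi\oplus w)(X)-\cA(\cD^-;\xi)(X)|>\epsilon$. Since $\int_0^1\bbP_P(E_w)\,dw=\dind_\epsilon$, we can fix $w$ with $\bbP_P(E_w)\ge\dind_\epsilon$.

Let $\cA_{S,v}(\cD;\xi)=\cA(\cD;\xi\oplus w)$ if $|\cD|=n$ and $\#_S(\cD)\ge1$, and let $\cA_{S,v}=\cA$ otherwise. On every data set this algorithm has the same output law as $\cA$, so it is $\omega$-private. Condition (a) of Lemma~\ref{lem:marks} holds with $\psi(j)=\one\{j\ge1\}$.

Take any $\nu\in(0,1)$ with $(1-(1-\nu)^n)\dind_\epsilon>\delta$. Under $P_S$, let $\theta(S)$ be the probability that $E_w$ occurs and some training point is drawn from the component $\textnormal{Unif}(S)$. Then $(\cA_{S,v},P_S,n)$ has $\delta^*_\epsilon\ge\theta(S)$. Conditionally on no entry of $S$ being selected twice, the $n+1$ points are marginally i.i.d.\ from $P$ and independent of the choices of component. So
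\[
\bbE\,\theta(S)=(1-(1-\nu)^n)\,\bbP_P(E_w)+O(n^2/M).
\]
Changing one entry of $S$ changes $\theta(S)$ by at most $(n+1)/M$. By the Efron--Stein inequality, $\theta(S)$ has variance $O(n^2/M)$. Hence condition (b) holds. Lemma~\ref{lem:marks} with $J=0$ bounds the power by $\alpha(1-\nu)^{-N_\ell}$. Taking the infimum over $\nu$ gives the result. \qed

\end{document}
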